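# Adaptive Estimation of the Fractional Derivative of a Distribution Function at Almost Every Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the derivative of order $\alpha>1/2$ of a distribution function $F$ at a point, from $n$ independent observations. We assume only that $F$ has a Taylor expansion at this point with a remainder of unknown order $s$, where $\max(1,\alpha)<s\le r$ and $r$ is given. We construct a data-driven smoothing parameter for which, for every fixed $F$, the mean square error is $O\big((\ell_n/n)^{2(s-\alpha)/(2s-1)}\big)$. Here $\ell_n=\log n$ at every such point, $\ell_n=\log\log n$ outside one Lebesgue null set, and $\ell_n=\log\log\log n$ outside a null set that may depend on $s$. No estimator improves any of these three orders for all $F$ and $s$. For finitely many values of $s$ chosen in advance, the same estimator attains Stone's rate, $\ell_n=1$, at almost every point with that smoothness.

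## 1 Introduction

Derivatives of non-integer order are almost as old as the calculus (see Samko, Kilbas and Marichev, 1993), but their estimation is a recent subject. Maltz (1974) estimated the integer derivatives of a distribution function by differencing the empirical one. Borla and Protopopescu (2010) extended his estimator to real orders. For $\alpha>1/2$ and a globally smooth $F$, they showed that the optimal smoothing parameter gives a pointwise mean square error (MSE) of order $n^{-4/(2\alpha+3)}$. This is the fractional form of the rate of Stone (1980). Orders below $1/2$ admit the parametric rate (Ostrovsky and Sirota, 2014), and the order $1/2$ arises in Wicksell's problem (Golubev and Enikeeva, 2001).

That optimal parameter is tuned to one degree of smoothness. When the smoothness is unknown, pointwise estimation has a well-known price: $n$ must be replaced by $n/\log n$ (Lepski, 1990; Brown and Low, 1996). Exact constants for this price were found by Lepski and Spokoiny (1997), Butucea (2001) and Klemelä and Tsybakov (2001). The logarithm appears in the pointwise bounds for local bandwidth rules (Lepski, Mammen and Spokoiny, 1997; Goldenshluger and Lepski, 2014). Block thresholding removes it from the integrated risk under global smoothness (Hall, Kerkyacharian and Picard, 1998; Cai, 1999), but not from the pointwise bound.

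In this paper we show that the price $\log n$ needs to be paid only on a null set of points, and we determine the exact order of the price elsewhere. Let $\alpha>1/2$. The function $F$ is fixed and arbitrary, and we consider the points where it has smoothness $s\in(\max(1,\alpha),r]$ in the one-point sense of Definition 1. A single estimator attains Stone's rate with $n$ replaced by $n/\ell_n$, as follows (Theorem 5).

| Points of smoothness $s$ that are covered | Price $\ell_n$ |
|---|---|
| All | $\log n$ (and $1$ if $s=r$) |
| All outside a null set depending only on $F$ | $\log\log n$ |
| All outside a null set depending on $F$ and $s$ | $\log\log\log n$ |
| Almost all, for $s$ in a finite set fixed in advance | $1$ |

The second row is the relevant one when the smoothness varies from point to point. Theorem 6 shows that each of the three logarithmic orders is optimal among all estimators.

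Under the hypotheses of Borla and Protopopescu, the choice $r=\alpha+2$ recovers their rate at every point, and $r=[\alpha]+5$ gives a faster power of $n$. The rate for known $s$ and the first row are what the general theory of linear functionals predicts (see also Donoho and Low, 1992). Our contribution is the other three rows and the lower bounds for the two iterated logarithms. To our knowledge they are new even for density estimation, $\alpha=1$. As in Brown, Low and Zhao (1997), the asymptotics are for fixed $F$, and the constants are not uniform in $F$ or in the point.

Several tools are borrowed. Comparing estimators across scales is Lepski's idea, and pooling neighbouring locations comes from block thresholding. The quadratic statistics are those of Ingster's testing theory (see Spokoiny, 1996), and the weights in our criterion follow Barron, Birgé and Massart (1999). Cai, Low and Ma (2014) gave up a small set of points in order to obtain adaptive confidence bands. Our two-point inequality is a version of that of Brown and Low (1996).

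## 2 Nonparametric estimators of the derivatives

Let $X_1,\dots,X_n$ be independent copies of a variable $X$ with distribution function $F$, and let $F_n$ be the empirical distribution function. The Grünwald–Letnikov derivative is

$$F^{(\alpha)}(x)=\lim_{\delta\downarrow0}\delta^{-\alpha}\sum_{l\ge0}(-1)^l\binom{\alpha}{l}F\big(x+(\alpha/2-l)\delta\big).\tag{1}$$

Borla and Protopopescu keep $\delta$ positive and replace $F$ by $F_n$. Their result is the following.

**Theorem 1.** *Let $\alpha>1/2$, and let $F\in C^{[\alpha]+5}(\mathbb R)$ have integrable derivatives of orders $1,\dots,[\alpha]+6$. If $\delta\to0$ and $n\delta^{2\alpha-1}\to\infty$, the MSE of their estimator is*

$$\frac{\Gamma(2\alpha-1)}{\Gamma(\alpha)^2}\frac{F'(x)}{n\delta^{2\alpha-1}}+\frac{\alpha^2\delta^4}{576}F^{(\alpha+2)}(x)^2+o\big(\delta^4+n^{-1}\delta^{1-2\alpha}\big).$$

*It is $O(n^{-4/(2\alpha+3)})$ for $\delta\asymp n^{-1/(2\alpha+3)}$.*

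*Proof.* See Borla and Protopopescu (2010). ∎

We replace the global hypothesis by a condition at one point. Away from that point, $F$ may have atoms or a singular part.

**Definition 1.** For $s>0$, let $E_s=E_s(F)$ be the set of points $x$ for which there are a constant $L$ and a polynomial $P$ of degree less than $s$ such that

$$|F(x-t)-P(t)|\le L|t|^s\qquad(t\in\mathbb R).\tag{2}$$

Since $F$ is bounded, it suffices to check (2) near $t=0$. From now on we fix $\alpha>1/2$ and $r>s_0:=\max(1,\alpha)$, and we put

$$\gamma(s)=\frac{2(s-\alpha)}{2s-1}.$$

Thus $\gamma(\alpha+2)=4/(2\alpha+3)$.

The difference quotient in (1) cannot make full use of (2). For non-integer $\alpha$, a single atom to the left of $x$ makes it jump by amounts of order $\delta$ as $\delta$ varies. We therefore use a kernel whose bias is local. Put

$$\mu_i=\frac1{(i-\alpha)\Gamma(-\alpha)},\qquad i=0,\dots,\lfloor r\rfloor .$$

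For integer $\alpha$ we use the limiting values $1/\Gamma(-\alpha)=0$ and $\mu_i=(-1)^i\,i!\,\mathbf 1\{i=\alpha\}$.

**Definition 2.** Let $\omega(t)=t^{-\alpha-1}/\Gamma(-\alpha)$ for $t>1$. On $[0,1]$, let $\omega$ be the polynomial of degree at most $\lfloor r\rfloor$ with $\int_0^1t^i\omega(t)\,dt=\mu_i$ for $0\le i\le\lfloor r\rfloor$. The estimator with smoothing parameter $\delta$ is

$$\widehat F^{(\alpha)}_n(x,\delta)=\delta^{-\alpha}\int_0^\infty\omega(t)F_n(x-\delta t)\,dt=\frac1{n\delta^\alpha}\sum_{i=1}^nK\Big(\frac{x-X_i}\delta\Big),\tag{3}$$

where $K(u)=\int_0^u\omega$ for $u\ge0$ and $K(u)=0$ for $u<0$.

Note that $K(u)=u^{-\alpha}/\Gamma(1-\alpha)$ for $u\ge1$.

Unless stated otherwise, the constants $C,c>0$ may depend on $\alpha,r,F,x,s$, but not on $n$, $\delta$ or any running index. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable and $|B|$ for the outer Lebesgue measure of a set $B$.

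Sections 3 and 4 treat the bias and the variance. Section 5 defines the data-driven parameter and bounds its risk. Section 6 contains the two main theorems.

## 3 Asymptotic bias

**Theorem 2.** *Let $\alpha<s\le r$ and $x\in E_s$. Then the limit (1) exists, and*

$$\big|\mathbb E\widehat F_n^{(\alpha)}(x,\delta)-F^{(\alpha)}(x)\big|\le C\delta^{s-\alpha}\qquad(\delta>0).$$

*Proof.* Write $P(t)=\sum_i b_it^i$. We first show that the limit is a finite-part integral: for any $\delta>0$,

$$F^{(\alpha)}(x)=\sum_ib_i\mu_i\delta^{i-\alpha}+\frac1{\Gamma(-\alpha)}\Big\{\int_0^\delta\frac{F(x-t)-P(t)}{t^{\alpha+1}}dt+\int_\delta^\infty\frac{F(x-t)}{t^{\alpha+1}}dt\Big\}.\tag{4}$$

Split $F=G+\rho$, where $G\in C_c^\infty$ and $G(x-t)=P(t)$ near $t=0$. The Fourier multiplier of the quotient in (1) is bounded by $|\xi|^\alpha$ and converges to that of the Liouville derivative. So the limit exists for $G$, and (4) is Hadamard's representation of it (Samko, Kilbas and Marichev, 1993, §5.5).

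The function $\rho$ is locally of bounded variation, and $|\rho(x-t)|\le C\min(1,|t|^s)$. Moreover,

$$(-1)^l\binom\alpha l=l^{-\alpha-1}\big(1/\Gamma(-\alpha)+o(1)\big).$$

In (1) for $\rho$, the terms with $\eta\le l\delta\le1/\eta$ therefore converge, as Riemann sums, to $\int_\eta^{1/\eta}\rho(x-t)t^{-\alpha-1}dt/\Gamma(-\alpha)$. The other terms total $O(\eta^{s-\alpha}+\eta^\alpha)$. Letting $\eta\to0$ gives (4) for $\rho$, with $P=0$, and hence for $F$.

By (4) and the moment conditions on $\omega$, the bias equals

$$\delta^{-\alpha}\int_0^1\Big(\omega(t)-\frac{t^{-\alpha-1}}{\Gamma(-\alpha)}\Big)\big(F(x-\delta t)-P(\delta t)\big)\,dt .$$

Now apply (2). ∎

We also need the increments of the bias between dyadic scales, both at $x$ and nearby. Put

$$\delta_j=2^{-j},\qquad \sigma_j=n^{-1/2}\delta_j^{1/2-\alpha},\qquad H(u)=2^\alpha K(2u)-K(u),$$

$$\theta_j(y)=(n/\delta_j)^{1/2}\,\mathbb EH\big((y-X)/\delta_j\big).$$

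By Theorem 2 and telescoping, the bias at $\delta_J$ is

$$\mathrm B_J=-\sum_{j\ge J}\sigma_j\theta_j(x).\tag{5}$$

Let $\nu_0$ be the unit mass at $0$, and let $\nu_N$ be Lebesgue measure on $[-N,N]$ for integers $N\ge1$. The energy of $\theta_j$ in a window around $x$ is

$$Q_{j,N}(x)=\int\theta_j(x+t\delta_j)^2\,\nu_N(dt).$$

**Lemma 1.** *Suppose that (2) holds with $s\le r$, and put $a_j=n\delta_j^{2s-1}$. With $C$ depending only on $\alpha$ and $r$,*

$$Q_{j,N}(x)\le CL^2a_j(N+1)^{2r+1},\tag{6}$$

$$|\theta_j(x+t\delta_j)-\theta_j(x)|\le CL\sqrt{a_j}\,|t|\qquad(|t|\le1).\tag{7}$$

*Proof.* The function $H$ is Lipschitz and vanishes outside $(0,1)$, and $H'$ has bounded variation. Since $\int_0^2t^i\omega(t)\,dt=2^{i-\alpha}\mu_i$, we have $\int t^iH'(t)\,dt=0$ for $i\le\lfloor r\rfloor$. Therefore

$$\theta_j(x+t\delta_j)=(n/\delta_j)^{1/2}\int H'(u+t)\big(F(x-\delta_ju)-P(\delta_ju)\big)\,du .$$

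By (2), the modulus of this expression is at most $CL\sqrt{a_j}(1+|t|)^r$, which gives (6). For (7), use $\int|H'(u+t)-H'(u)|\,du\le C|t|$. ∎

## 4 Asymptotic variance

**Theorem 3.** *Let $x\in E_s$ with $s\ge1$, and let $n\delta\ge1$. Then*

$$\big\|\widehat F_n^{(\alpha)}(x,\delta)-\mathbb E\widehat F_n^{(\alpha)}(x,\delta)\big\|_4^2\le Cn^{-1}\delta^{1-2\alpha}.$$

*Proof.* We have $\mathbb P(|X-x|\le t)\le Ct$ and $|K(u)|\le C(1+|u|)^{-\alpha}$. Since $2\alpha>1$,

$$\mathbb EK\big((x-X)/\delta\big)^2\le C\sum_{l\ge0}2^{-2\alpha l}\,2^l\delta\le C\delta .$$

As $K$ is bounded, the sum in (3) has fourth central moment at most $C(n^2\delta^2+n\delta)\le Cn^2\delta^2$. ∎

Together with Theorem 2, this settles the case of known smoothness.

**Corollary 1.** *If $\alpha<s\le r$, $s\ge1$ and $x\in E_s$, the choice $\delta=n^{-1/(2s-1)}$ gives an MSE of order at most $n^{-\gamma(s)}$.*

For unknown smoothness we must estimate the energies $Q_{j,N}$. Discarding at most half of the sample affects only the constants, so for the upper bounds we assume that $n=2^k$. A pair of integers $(j,N)$ is called a *test* if

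$$j\in\mathcal L:=\{j:\ k/(8r)\le j\le k-2\log_2k\},\qquad 0\le N\le k^8 .$$

Let $\hat\theta_j'(y)=2(n\delta_j)^{-1/2}\sum_{i\le n/2}H((y-X_i)/\delta_j)$, and define $\hat\theta''_j$ in the same way from the second half of the sample. An unbiased estimator of $Q_{j,N}=Q_{j,N}(x)$ is

$$T_{j,N}=\int\hat\theta'_j(x+t\delta_j)\,\hat\theta''_j(x+t\delta_j)\,\nu_N(dt).$$

**Lemma 2.** *There is a constant $A$, depending only on $\alpha$ and $r$, with the following property. Let $x\in E_s$ with $s>1$, and put $v=1+F'(x)$. For all large $k$, every test and every $p\in[2,k^2]$,*

$$\mathbb P\Big(|T_{j,N}-Q_{j,N}|>\tfrac12Q_{j,N}+Avp\sqrt{N+1}\Big)\le e^{-p}.$$

*Proof.* In this proof $C$ depends only on $\sup|H|$. By (2), an interval of length $\delta_j$ within distance $(k^8+1)\delta_j$ of $x$ has probability at most

$$(F'(x)+o(1))\delta_j+2L(k^8+2)^s\delta_j^s .$$

For large $k$ this is at most $v\delta_j$, uniformly in $j\in\mathcal L$.

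Write $\langle\cdot,\cdot\rangle$ and $|\cdot|_\nu$ for the inner product and norm of $L^2(\nu_N)$. For $e$ in this space put $G(u)=\int e(t)H(u+t)\,\nu_N(dt)$. By the Cauchy–Schwarz inequality,

$$G(u)^2\le C\int e(t)^2\,\mathbf 1\{0<u+t<1\}\,\nu_N(dt).$$

Hence $|G|\le C|e|_\nu$ and $\mathbb EG((x-X)/\delta_j)^2\le Cv\delta_j|e|_\nu^2$.

We use Bernstein's inequality in moment form. For independent centred variables with $|Y_i|\le b$, and $p\ge2$,

$$\Big\|\sum Y_i\Big\|_p\le C\Big\{\Big(p\sum\mathbb EY_i^2\Big)^{1/2}+pb\Big\}.$$

Let $\theta(t)=\theta_j(x+t\delta_j)$, and let $\xi'(t)$ and $\xi''(t)$ be the errors of its two estimators. Since $p\le k^2\le n\delta_j$, we obtain

$$\|\langle e,\xi'\rangle\|_p\le C\sqrt{pv}\,|e|_\nu .$$

The same argument gives $\|\xi'(t)\|_p\le C\sqrt{pv}$ for $|t|\le N$. By Minkowski's inequality, $\big\||\xi'|_\nu\big\|_p\le C\sqrt{pv(N+1)}$. These bounds also hold for $\xi''$.

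Now $T_{j,N}-Q_{j,N}=\langle\theta,\xi'+\xi''\rangle+\langle\xi',\xi''\rangle$. Conditioning on the first half of the sample in the last term, we get

$$\|T_{j,N}-Q_{j,N}\|_p\le C\sqrt{pvQ_{j,N}}+Cpv\sqrt{N+1}.$$

Markov's inequality and $ab\le(a^2+b^2)/2$ finish the proof. ∎

The noise in $T_{j,N}$ grows only like $\sqrt N$. A window can thus detect increments of size one even when they occupy a small fraction of it.

## 5 Convergence with a data-driven parameter

The level suited to smoothness $s$ is $J_s=\lfloor k/(2s-1)\rfloor$. Fix a finite, possibly empty, set $S\subset(s_0,r]$. The candidate levels are

$$\mathcal J=\{J\in\mathcal L:\ J\ge J_r\}\setminus\bigcup_{s\in S}\,[J_s-\sqrt k,\,J_s).$$

For any fixed $s\in(s_0,r]$ and any fixed integer $m\ge0$, we have $J_s+m\in\mathcal J$ for large $k$.

To each candidate and each test we attach a tolerance and a weight:

$$\tau_{j,N}(J)=(N+1)^{2r+1}\,2^{k(1-j/J)},\qquad \pi_{j,N}(J)=2+|j-J|+2\log(N+1).$$

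We estimate $v$ by $\hat v=1+\sqrt n\,\{F_n(x+n^{-1/2})-F_n(x)\}$.

**Definition 3.** The evidence against the level $J$ is

$$D(J)=\max_{\text{tests}}\Big[\frac{T_{j,N}-\tau_{j,N}(J)}{2A\hat v\sqrt{N+1}}-\pi_{j,N}(J)\Big]_+ .$$

Let $\hat J=\hat J(x)$ be the smallest minimiser of $D(J)+8rJ$ over $\mathcal J$. The adaptive estimator is $\widehat F_n^{(\alpha)}(x,2^{-\hat J})$. For the finitely many $k$ with $\mathcal J$ empty, it is $0$.

Write $\mathrm{MSE}_n(F,x)$ for its mean square error. The next theorem reduces the study of this error to a deterministic question.

**Theorem 4.** *Let $s_0<s\le r$ and $x\in E_s$. There is a constant $\Lambda=\Lambda(F,x,s)$ with the following property. Call an integer $m\ge1$ plausible at $(x,k)$ if $J_s-m\in\mathcal J$ and, for every test,*

$$Q_{j,N}(x)\le2\tau_{j,N}(J_s-m)+\Lambda\sqrt{N+1}\,\big(m+|j-J_s|+\log(N+1)\big).\tag{8}$$

*Then for large $k$, with $\max\emptyset=0$,*

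$$\mathrm{MSE}_n(F,x)\le Cn^{-\gamma(s)}+2\max\{\mathrm B_{J_s-m}^2:\ m\text{ plausible}\}.$$

*Proof.* We can write

$$\tau_{j,N}(J)=(N+1)^{2r+1}a_j\,2^{(j/J)((2s-1)J-k)} .$$

Since $j/J\ge1/(8r)$ and $2s-1>1$, it follows that, for candidate levels and $m\ge0$,

$$2^{m/(8r)}\tau_{j,N}(J_s-m)\le(N+1)^{2r+1}a_j\le2^{-m/(8r)}\tau_{j,N}(J_s+1+m).\tag{9}$$

By (6) and (9), there is a level $J^*\in\mathcal J$, with $J^*-J_s$ a positive constant, such that $\tau_{j,N}(J^*)\ge\frac32Q_{j,N}$ for all tests.

Let $U$ be the smallest $u\ge0$ such that, for all tests,

$$|T_{j,N}-Q_{j,N}|\le\tfrac12Q_{j,N}+Av\sqrt{N+1}\,\big(u+\pi_{j,N}(J^*)\big).$$

The sum of $e^{-\pi_{j,N}(J^*)}$ over the tests is bounded. Lemma 2 therefore gives

$$\mathbb P(U\ge u)\le Ce^{-u}\qquad(0\le u\le k^2/2).\tag{10}$$

Let $\Omega=\{v/2\le\hat v\le2v\}$. By Bernstein's inequality, $\mathbb P(\Omega^c)\le2e^{-c\sqrt n}$. On $\Omega$ we have $D(J^*)\le U$, so

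$$D(\hat J)+8r(\hat J-J^*)\le U .$$

This has two consequences on $\Omega$.

* If $\hat J=J^*+m$ with $m\ge1$, then $U\ge8rm$.
* If $\hat J=J_s-m$ with $m\ge1$ and $U<8rm$, then $D(J_s-m)\le Cm$. This bounds every $T_{j,N}$ from above, and the definition of $U$ then gives (8) for a suitable $\Lambda$. So $m$ is plausible.

Let $e_J=\widehat F_n^{(\alpha)}(x,\delta_J)-F^{(\alpha)}(x)$. Theorems 2 and 3 give

$$\|e_J\|_4^2\le Cn^{-\gamma(s)}4^{r|J-J_s|}.$$

We split the MSE according to the value of $\hat J$ and use the Cauchy–Schwarz inequality. The event $\Omega^c$ contributes $o(n^{-\gamma(s)})$. The boundedly many levels in $[J_s,J^*]$ contribute $O(n^{-\gamma(s)})$. By (10), the levels $J^*+m$, and the levels $J_s-m$ with $m$ not plausible, contribute at most

$$Cn^{-\gamma(s)}\sum_{m\ge1}4^{rm}e^{-4rm}\le Cn^{-\gamma(s)}.$$

Each remaining level $J<J_s$ contributes at most $C\sigma_J^2+2\mathrm B_J^2\,\mathbb P(\hat J=J)$. Since $\sum_{J\le J_s}\sigma_J^2\le Cn^{-\gamma(s)}$, the bound follows. ∎

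## 6 Mean square error and the optimal choice of $\delta_n$

We can now state the main result.

**Theorem 5.** *Let $\alpha>1/2$ and $r>s_0=\max(1,\alpha)$, and let $S\subset(s_0,r]$ be finite. For every distribution function $F$ there is a Lebesgue null set $\mathcal N$ such that, for every $s\in(s_0,r]$, the estimator of Definition 3 satisfies*

$$\mathrm{MSE}_n(F,x)=O\big((\ell_n/n)^{\gamma(s)}\big)$$

*in each of the following cases. The implied constant may depend on $F$, $x$ and $s$.*

*(a) For every $x\in E_s$, with $\ell_n=\log n$, and with $\ell_n=1$ if $s=r$.*

*(b) For every $x\in E_s\setminus\mathcal N$, with $\ell_n=\log\log n$.*

*(c) For almost every $x\in E_s$, with $\ell_n=\log\log\log n$.*

*(d) For every $x\in E_s\setminus\mathcal N$, with $\ell_n=1$, if $s\in S$.*

*Proof.* **Step 1: proof of (a).** Let $m$ be plausible. Taking $N=0$ in (8) gives $\theta_j(x)^2\le Cm$ for $J_s-m\le j\le J_s$, because $\tau_{j,0}(J_s-m)\le1$ for these $j$. For $j>J_s$ the same bound follows from (6). Hence, by (5) and (6),

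$$|\mathrm B_{J_s-m}|\le C\sum_j\min\big(\sqrt m\,\sigma_j,\ \delta_j^{s-\alpha}\big)\le C(m/n)^{\gamma(s)/2}.\tag{11}$$

We always have $m\le k$, and no $m$ is plausible when $s=r$. So Theorem 4 gives (a).

**Step 2: harmful values of $m$.** Put $i_m=(\log_2m)/(2\alpha-1)$. Call $m$ *harmful* at $(x,k)$ if it is plausible and $|\theta_{J_s-i}(x)|>1$ for some integer $0\le i\le i_m$. If $m$ is plausible but not harmful, then

$$|\mathrm B_{J_s-m}|\le C\sqrt m\sum_{j<J_s-i_m}\sigma_j+\sum_{j\le J_s}\sigma_j+C\sum_{j>J_s}\delta_j^{s-\alpha}\le Cn^{-\gamma(s)/2}.$$

By (11) and Theorem 4, the asserted bound therefore holds with

$$\ell_n=1+\max\{m:\ m\text{ harmful at }(x,k)\}.\tag{12}$$

Put

$$\varepsilon=\frac1{16r(2r+1)},\qquad N_m=\min(\lfloor2^{\varepsilon m}\rfloor,k^8).$$

If $m$ is plausible, then (8) and (9) give, for all $j\in\mathcal L$,

$$Q_{j,N_m}(x)\le Ca_j2^{-m/(16r)}+C\sqrt{N_m}\,(m+|j-J_s|).\tag{13}$$

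Now let $j=J_s-i$ with $0\le i\le i_m$. This level lies in $\mathcal L$ once $k$ exceeds a bound depending only on $\alpha,r,s$. Also $a_j\le Cm^\beta$, where $\beta=2r/(2\alpha-1)$. So a harmful $m$ provides such a level $j$ with

$$|\theta_j(x)|>1,\qquad Q_{j,N_m}(x)\le Cm\sqrt{N_m}.\tag{14}$$

Points with this property are rare. Indeed, let $N\ge1$, and let $B$ be a bounded set on which $|\theta_j|>1$ and $Q_{j,N}\le q$. Let $Z$ be a maximal $N\delta_j$-separated subset of $B$. The intervals of radius $N\delta_j$ centred on $Z$ cover $B$. In each of them, the set $\{|\theta_j|>1\}$ has measure at most $q\delta_j$. Thus

$$|B|\le q\,\delta_j\,\#Z.\tag{15}$$

**Step 3: proof of (b) and (d).** Let $\mathcal N_k$ be the set of all real $x$ such that, for some $j\in\mathcal L$,

$$|\theta_j(x)|>1\quad\text{and}\quad Q_{j,k^8}(x)\le k^{11/2}.$$

This set does not depend on $s$. By (15), its intersection with a fixed bounded interval has measure $O(k\cdot k^{11/2}\cdot k^{-8})=O(k^{-3/2})$. Hence $\mathcal N=\limsup_k\mathcal N_k$ is null.

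Let $x\in E_s\setminus\mathcal N$ and let $k$ be large. A harmful $m$ with $2^{\varepsilon m}\ge k^8$ would give $Q_{j,k^8}(x)\le Ck^5$ in (14), and so would put $x$ in $\mathcal N_k$. Therefore every harmful $m$ satisfies

$$m<8\varepsilon^{-1}\log_2k .\tag{16}$$

With (12), this proves (b). If $s\in S$, the definition of $\mathcal J$ forces every plausible $m$ to exceed $\sqrt k$. Then no $m$ is harmful, and (d) follows.

**Step 4: proof of (c).** The additional observation is that an increment which is harmful at one sample size is clearly visible at larger ones. It then protects a whole neighbourhood.

Fix $s$. Consider only those $x\in E_s$ at which $|x|$, $L$ and $\Lambda$ are below a fixed bound. Countably many such sets exhaust $E_s$, and on each of them the constants in (7), (13) and (14) are uniform.

Fix $m$ and $i\le i_m$, and put

$$N=\lfloor2^{\varepsilon m}\rfloor,\qquad j_k=\lfloor k/(2s-1)\rfloor-i,\qquad\rho_k=N\delta_{j_k}.$$

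If (16) holds, let $B_k$ be the set of points considered at which, for sample size $2^k$, $m$ is plausible and $|\theta_{j_k}(x)|>1$. Otherwise let $B_k$ be empty. We claim that, for $m$ and $k$ beyond fixed thresholds,

$$x\in B_k,\quad x'\in B_{k'},\quad k+m\le k'\le2k\quad\Longrightarrow\quad|x-x'|>\rho_k/2.\tag{17}$$

Suppose that this fails, and write $j=j_k$ and $d=k'-k$. By (7), at sample size $2^k$ we have $|\theta_j(x+t\delta_j)|\ge1/2$ for $|t|\le cm^{-\beta/2}$. This interval lies in the window of radius $\rho_k$ around $x'$. Passing to sample size $2^{k'}$ multiplies $\theta_j^2$ and $a_j$ by $2^d$. At that sample size, therefore,

$$Q_{j,N}(x')\ge c\,2^dm^{-\beta/2}.$$

The pair $(j,N)$ is still a test, since $j\ge k/(4r)\ge k'/(8r)$. So (13) at $(x',k')$ gives

$$Q_{j,N}(x')\le C\,2^dm^\beta2^{-m/(16r)}+C\,2^{\varepsilon m/2}(m+d).$$

As $d\ge m$, the two bounds are incompatible for large $m$. This proves (17).

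Now let $k$ range over $[2^l,2^{l+1})$, with $l$ large. Choose a maximal $\rho_k$-separated set $Z_k\subset B_k$, and surround each of its points by an open interval of radius $\rho_k/4$. Intervals with the same $k$ are disjoint. By (17), and because $\rho_k$ is nonincreasing, so are intervals whose indices differ by at least $m$. All these intervals lie in a fixed bounded set. Hence $\sum_k\rho_k\#Z_k\le Cm$, and (14) and (15) give

$$\sum_{2^l\le k<2^{l+1}}|B_k|\le CmN^{-1/2}\sum_k\rho_k\#Z_k\le Cm^22^{-\varepsilon m/2}.$$

The sum of these bounds over $i\le i_m$ and $m\ge8\varepsilon^{-1}\log_2l$ is $O(l^{-2})$. By the Borel–Cantelli lemma and (16), for almost every $x\in E_s$ and all large $k$, every harmful $m$ is less than $8\varepsilon^{-1}\log_2\log_2k$. Since $k=\log_2n$, (12) proves (c). ∎

We turn to optimality. From here on, $n$ is any integer, and $\mathrm{MSE}_n(F,x)$ refers to an arbitrary sequence of estimators of $F^{(\alpha)}(x)$, jointly measurable in the sample and in $x$. We say that this sequence *pays $\ell_n$ at $(F,x,s)$* if

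$$x\in E_s(F)\quad\text{and}\quad\limsup_{n\to\infty}\,(n/\ell_n)^{\gamma(s)}\,\mathrm{MSE}_n(F,x)>0 .$$

**Theorem 6.** *Let $\alpha>1/2$ and $\max(1,\alpha)<s_1<s_2$. For every sequence of estimators, the following hold.*

*(a) For each $x$, there are $F$ and $s\in(s_1,s_2)$ such that it pays $\log n$ at $(F,x,s)$.*

*(b) There are $F$ and a function $s(\cdot)$ with values in $(s_1,s_2)$ such that it pays $\log\log n$ at $(F,x,s(x))$ for almost every $x\in[0,1]$.*

*(c) There are $F$ and a constant $s\in(s_1,s_2)$ such that it pays $\log\log\log n$ at $(F,x,s)$ for almost every $x\in[0,1]$.*

*(d) For each non-integer $s\in(s_1,s_2)$, there is $F$ such that it pays $1$ at $(F,x,s)$ for almost every $x\in[0,1]$.*

*Proof.* Shrinking the interval, we may assume that $[s_1,s_2]$ contains no integer.

**Step 1: bumps.** Take a smooth function equal to $0$ on $(-\infty,-1]$ and to $2$ on $[0,\infty)$. Form its fractional integral of order $\alpha$, and cut this off smoothly between $3/2$ and $2$. The result $\Psi$ is smooth and supported in $[-1,2]$. Since the derivative (4) is left-sided, $\Psi^{(\alpha)}=2$ on $[0,1]$.

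The *bump of exponent $t\in[s_1,s_2]$* on a dyadic cell $[z,z+w)\subset[0,1)$ is the function $w^t\Psi((\cdot-z)/w)$. We call $w^t$ its height. A *layer* is a sum of bumps on distinct cells of the same width. Our distribution functions will be the standard normal one plus layers of distinct widths. We use two facts.

(i) *If $s\in[s_1,s_2]$ and all heights are at most $Cw^s$, a sum of such layers satisfies (2) at every point.* Indeed, the supports within a layer overlap boundedly. So the Taylor remainder of degree $\lfloor s\rfloor$ of one layer, at distance $u$, is at most

$$C\min\big(w^{s-\lceil s\rceil}u^{\lceil s\rceil},\ w^{s-\lfloor s\rfloor}u^{\lfloor s\rfloor}\big).$$

These bounds sum over dyadic $w$ to at most $Cu^s$.

(ii) *Fine layers are negligible.* Fix a non-integer $s'\in(s_0,s_1)$. A sum of layers of widths at most $w$ has Hölder $C^{s'}$ norm at most $Cw^{s_1-s'}$. This norm bounds its first derivative and, by (4), its derivative of order $\alpha$. We start with widths so small that all our functions are distribution functions whose densities are bounded below on $[-1,2]$ by a fixed positive constant. If two of them, $F$ and $\tilde F$, differ by $O(n^{-2})$ in this norm, the likelihood ratio of $n$ observations is at least $1/2$ for large $n$. Hence

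$$\mathrm{MSE}_n(F,x)\ge\tfrac14\mathrm{MSE}_n(\tilde F,x)-O(n^{-4}).\tag{18}$$

**Step 2: a two-point inequality.** Let $F^1$ be $F^0$ plus one bump of exponent $t$ on a cell of width $w$ containing $x$. Let $M$ exceed a sufficiently large constant, and let $t'\in(t,s_2]$ satisfy $w^{t-t'}\ge\sqrt M$. Put

$$n=\lfloor c_1w^{1-2t}\log M\rfloor,$$

where $c_1$ is a small constant. We show that

$$\mathrm{MSE}_n(F^1,x)\ge c\Big(\frac{\log M}n\Big)^{\gamma(t)}\quad\text{or}\quad\mathrm{MSE}_n(F^0,x)\ge c\Big(\frac{\log M}n\Big)^{\gamma(t')},\tag{19}$$

with $c$ depending only on $\alpha,s_1,s_2$ and $\Psi$.

Let $\kappa=(2\alpha-1)/(4s_2)$ and $\Delta=w^{t-\alpha}$. The two targets differ by $2\Delta$. The $\chi^2$ divergence for one observation is at most $Cw^{2t-1}$. For small $c_1$, the likelihood ratio of the sample thus has second moment at most $M^\kappa$ under $F^0$.

Suppose that $\mathrm{MSE}_n(F^0,x)<M^{-2\kappa}\Delta^2$. The event that the estimate is at distance at least $\Delta$ from the target of $F^0$ has probability at most $M^{-2\kappa}$ under $F^0$. By the Cauchy–Schwarz inequality, it has probability at most $M^{-\kappa/2}\le1/2$ under $F^1$. Then $\mathrm{MSE}_n(F^1,x)\ge\Delta^2/2$.

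To obtain (19), note that $(\log M)/n\asymp w^{2t-1}$, that $\Delta^2=(w^{2t-1})^{\gamma(t)}$, and that

$$(w^{2t-1})^{\gamma(t')-\gamma(t)}=w^{2(2\alpha-1)(t'-t)/(2t'-1)}\le M^{-2\kappa}.$$

**Step 3: proof of (a).** By translation, take $x=0$. Fix $s_1<t<t'<s_2$ and use $M=w^{-2(t'-t)}$, so that $\log M\asymp\log n$. Start from the normal law.

If the second alternative of (19) holds for the current smooth $F^0$ and arbitrarily small $w$, stop. Then $F^0$ and $s=t'$ prove (a). Otherwise the first alternative holds for all small $w$, and we add such a bump. We take it narrower than the earlier ones, with $w^{s_1-s'}\le n^{-2}$ for every sample size used before. If the process never stops, its limit and $s=t$ prove (a), by (i) and (18).

**Step 4: proof of (c) and (d).** We draw $F$ and $s$ at random. For $i\ge i_0$, with $i_0$ large, let $w_i=2^{-i!}$, and let $\eta_i$ be independent Bernoulli variables with mean $1/i$. Put

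$$t_{i_0}=\frac{s_1+s_2}2,\qquad t_{i+1}=t_i+\eta_i\,\frac{\log_2i}{2\,i!},\qquad s=\lim_i t_i .$$

At stage $i$, each cell of width $w_i$ independently receives a bump of exponent $t_i$ with probability $1/i$. Let $F^{[i]}$ be the function obtained after stage $i$, and let $F$ be the limit. We have

$$0\le s-t_{i+1}\le1/i!,\qquad w_i^{t_i}\le2\,i^{\eta_i/2}w_i^s .\tag{20}$$

Fix $x\in[0,1)$. We first check that $x\in E_s$ almost surely. The layers with $\eta_i=0$ are covered by (i). The probability that $\eta_i=1$ and that the support of layer $i$ comes within $i^{3/4}w_i$ of $x$ is $O(i^{-5/4})$. So this happens only finitely often, and finitely many smooth layers do not affect (2). Any other layer with $\eta_i=1$ can be nonzero at $y$ only if its height is at most $2|y-x|^s$, by (20). The heights decrease geometrically, so these layers total $O(|y-x|^s)$.

Next, condition on the earlier stages and on all cells of stage $i$ except the one containing $x$. Apply (19) with $M=i$, $t=t_i$ and $t'=t_i+(\log_2i)/(2\,i!)$, and call the resulting sample size $n_i$. Consider the event

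$$\mathrm{MSE}_{n_i}(F^{[i]},x)\ge c\big((\log i)/n_i\big)^{\gamma(t_{i+1})}.\tag{21}$$

Under the first alternative of (19), it occurs if the cell of $x$ receives a bump. Under the second, it occurs if that cell stays empty and $\eta_i=1$. So its probability given the earlier stages is at least $1/(2i)$.

Lévy's form of the Borel–Cantelli lemma states that adapted events whose conditional probabilities given the past have a divergent sum occur infinitely often, almost surely. Thus (21) holds for infinitely many $i$.

We have $\log n_i\asymp i!$, so $\log\log\log n_i\sim\log i$. By (20), replacing $t_{i+1}$ by $s$ in (21) changes only the constant. By (ii), $F-F^{[i]}$ has norm $O(n_i^{-2})$, so (18) lets us replace $F^{[i]}$ by $F$. For each $x$, therefore, the estimators almost surely pay $\log\log\log n$ at $(F,x,s)$. Fubini's theorem gives (c).

For (d), keep $t_i=s$, place bumps with probability $1/2$, and take $M$ constant, with $w_i^{s-t'}=\sqrt M$. Both bounds in (19) are then of order $n_i^{-\gamma(s)}$. At each stage, $F^{[i]}$ satisfies such a bound with conditional probability at least $1/2$. We conclude in the same way.

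**Step 5: proof of (b).** We now let the exponent depend on the location. The construction proceeds in rounds $i\ge i_0$. Put $q=\lceil s_2\rceil+2$. In round $i$, put

$$M=M_i=2^{4^i},\qquad\zeta=\frac{\log_2M}{2M^2},\qquad w_l=2^{-M^2}M^{-ql}\quad(1\le l\le M).$$

For large $i_0$ we have $\sqrt M\le w_l^{-\zeta}\le2\sqrt M$.

Each round starts from a partition of $[0,1)$ into labelled cells. Initially there is one cell, labelled $(s_1+s_2)/2$. A cell with label $t$ is divided into *active* cells of width $w_1$. At step $l=1,\dots,M$, each active cell independently does one of three things.

* With probability $1/M$, it receives a bump of exponent $t-l\zeta$ and is frozen with label $t-l\zeta$.
* With probability $1/M$, it stays *blank* and is frozen with label $t-(l-1)\zeta$.
* Otherwise it is divided into active cells of width $w_{l+1}$. If $l=M$, it is instead frozen with label $t-M\zeta$.

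The frozen cells form the partition for the next round. Let $I_i$ be the cell frozen in round $i$ that contains $x$. Labels move by at most $M\zeta$ in a round. So they stay in a compact subset of $(s_1,s_2)$, and the label of $I_i$ converges to a limit $s=s(x)$, from which it differs by at most $M_i^{-2}$.

*The risk.* Fix $x$. With probability $1-(1-2/M)^M\ge1/2$, the cell of $x$ is frozen by one of the first two rules. Condition on the earlier rounds, on this event, on the step $l$ at which it occurs, and on all other draws of the round. The two rules are then equally likely, and the resulting functions $F^{[i]}$ differ by exactly one bump.

Apply (19) with exponents $t-l\zeta$ and $t-(l-1)\zeta$. Given the earlier rounds, with probability at least $1/4$ there is an $n$ with $\log n\asymp M^2$ and

$$\mathrm{MSE}_n(F^{[i]},x)\ge c\big((\log M)/n\big)^{\gamma(\text{label of }I_i)} .$$

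Almost surely this happens for infinitely many $i$. Here $\log M\asymp\log\log n$. We may replace the label by $s(x)$, because their difference is $O(1/\log n)$. We may replace $F^{[i]}$ by $F$ using (18), because later layers have widths at most $2^{-M^8}$.

*The smoothness.* Let $x$ be uniform on $[0,1)$ and independent of the construction. The probability that $x$ is within $|I_i|/M_i$ of an endpoint of $I_i$ is at most $2/M_i$. The probability that $I_i$ is blank and that a bump of the same step lies within $M_i^{3/4}$ cells of it is $O(M_i^{-1/4})$. Almost surely, neither event occurs for large $i$.

Take such an $i$, and let $l$ be the step at which $I_i$ was frozen. The bumps of round $i$ fall into four groups.

1. *Bumps on cells in $I_{i-1}$ from steps before $l$, and from step $l$ if $I_i$ is not blank.* Their exponents are at least the label of $I_i$. So their heights are at most $Cw^s$, where $w$ is their width.

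2. *Bumps on cells in $I_{i-1}$ from step $l$, if $I_i$ is blank.* Their heights are at most $C\sqrt M\,w_l^s$, and their supports are at distance at least $M^{3/4}w_l/2$ from $x$. At a point $y$ they total at most $CM^{-1/4}|y-x|^s$.

3. *Bumps on cells in $I_{i-1}$ from later steps.* Each step multiplies the height by at most $2M^{1/2-q}$, so they total at most $CM^{1-q}w_l^s$. Their cells lie outside $I_i$, so their supports are at distance at least $w_l/(2M)$ from $x$. At $y$ they total at most $CM^{-1}|y-x|^s$.

4. *Bumps on cells outside $I_{i-1}$.* They total at most $C2^{-M_i^2}$, and their supports are at distance at least $2^{-2M_{i-1}^2}$ from $x$. At $y$ they also total at most $CM^{-1}|y-x|^s$.

Fact (i) covers the first group, over all rounds together. The bounds for the other groups are summable in $i$. Hence $x\in E_{s(x)}$ almost surely, and Fubini's theorem gives (b). ∎

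## 7 Conclusion

For every order $\alpha>1/2$, a Taylor expansion of $F$ at one point, of order $s>\max(1,\alpha)$, is enough for Stone's rate at that point. When only an upper bound on $s$ is known, the price depends on which points may be excluded. It is $\log n$ if none may, $\log\log n$ if one null set may, and $\log\log\log n$ if the null set may depend on $s$. One data-driven smoothing parameter attains all three orders, and no estimator lowers any of them.

These results concern rates for a fixed distribution. We have not determined the best constants in front of the iterated logarithms.
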